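\documentclass[orivec]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dom}{\mathit{Dom}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sn}{\mathsf{n}}

\begin{document}
\title{Independence of the Hard Inconsistency Measures for Databases with Denial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Parisi and Grant defined inconsistency measures for databases with denial constraints and proposed to look for tractable cases of the hard ones. Four measures are concerned. They are based on the number of repairs, the number of tuples that must be deleted, the probability with which every tuple can be kept, and the number of consistent subsets needed to cover the database.

We show that their data complexities are independent. For every subset of the four measures, we construct a fixed set of denial constraints under which the measures in the subset are $NP$-hard ($\#P$-hard for the number of repairs) and the others are computable in polynomial time. The constraints have at most five relational atoms each and use only $=$ and $\neq$. In particular, counting the repairs can be easy while finding a largest one is hard. If $P\neq NP$, each measure can be separately prescribed to be polynomial, intermediate, or hard, so that all $81$ combinations occur, and the tractability of each measure is undecidable.
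\end{abstract}

\section{Introduction}

An inconsistency measure tells how badly a body of information contradicts itself. The subject goes back to Grant~\cite{Grant78}, and Thimm and Wallner~\cite{TW19} charted the complexity of the main measures for propositional knowledge bases. Parisi and Grant~\cite{PG19,PG23} carried such measures over to databases with denial constraints; see also~\cite{Bertossi18,LKTIKR21}. For fixed constraints, their tuple-based measures are computable in polynomial time, with four exceptions. These are $\I_A$, which counts repairs (maximal consistent subsets), the deletion distance $\I_H$ (which coincides with their $\I_C$), Knight's probabilistic measure $\I_\eta$~\cite{Knight02}, and Thimm's hitting-set measure $\I_{hs}$~\cite{Thimm16}. In~\cite{PG19}, worst-case hardness results are given for the first three and the fourth is left open. The authors propose to identify tractable cases, possibly through connections with known results on inconsistent databases.

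For functional dependencies such connections exist. Livshits and Kimelfeld~\cite{LK17} proved a dichotomy for counting repairs, and Livshits, Kimelfeld, and Roy~\cite{LKR20} proved one for $\I_H$. The tractable side of the first is strictly contained in the tractable side of the second. Moreover, for all denial constraints, $\I_\eta$ is a fractional version of $\I_{hs}$ and is the value of a linear program whose separation problem is a weighted version of $\I_H$. One might therefore expect a tractable case of one measure, above all of the $\#P$-hard measure $\I_A$, to be a tractable case of another. We show that no implication of this kind holds for denial constraints in general, unless $P=NP$.

\vspace*{1mm}
\noindent
\textbf{Contribution.}
All results concern data complexity. All constraints we construct have at most five relational atoms and compare variables and constants only by $=$ and $\neq$.
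\begin{itemize}
\item We introduce \emph{shields}, small sets of conflicts that connect two tuples for one measure and disconnect them for others. They already yield four constraints under which $\I_A$ is polynomial and $\I_H$ is $NP$-hard (Example~\ref{ex:simple}).
\item We show that any subset of the four measures can be made hard while the others are polynomial on all databases (Theorem~\ref{th:16}). In particular, deciding $\I_{hs}(D)\le 1$ can be $NP$-complete while the other three measures are polynomial.
\item Assuming $P\ne NP$, we add a third option for each measure: to be neither polynomial nor $NP$-hard under Turing reductions. All $3^4$ combinations occur (Theorem~\ref{th:81}). Thus the dichotomy for counting repairs does not extend to denial constraints, even to those for which the other three measures are polynomial.
\item Under the same assumption, neither the tractable nor the intractable cases of any of the four measures are recursively enumerable (Theorem~\ref{th:undec}).
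\end{itemize}

We borrow several ideas. Feder and Vardi~\cite{FV98} used inequalities to encode computations in forbidden patterns and so to rule out a dichotomy for a logic (see~\cite{BM23} for a detailed proof). The diagonalization is Ladner's~\cite{Ladner75}. Duplicate tuples are known to affect the complexity of deletion problems~\cite{MG22}. Our signed states are the inclusion--exclusion device used for domination problems~\cite{RBR09}, and interpolation by stretching is used in~\cite{DG00}. What is new, to our knowledge, is the control of one measure while the other three stay polynomial. The main obstacle is that every subset of a database is also an input, so the algorithms must cope with gadgets from which arbitrary tuples are missing.

\section{Preliminaries}

We first recall the measures, and then describe a common way of computing them.

\subsection{Databases and Inconsistency Measures}

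A database $D$ is a finite set of tuples over a countably infinite domain $\dom$. A \emph{denial constraint} of arity $k$ has the form
$\forall \vec x\,\neg[R_1(\vec x_1)\wedge\dots\wedge R_k(\vec x_k)\wedge\theta]$,
where $\theta$ is a conjunction of comparisons between variables and constants. It is an \emph{equality} denial constraint if $\theta$ uses only $=$ and $\neq$. We omit the quantifiers.

Fix a finite set $\C$ of constraints. A \emph{conflict} of $D$ is the set of tuples used by a violation of a constraint. All our conflicts have at least two tuples, so there are no contradictory tuples in the sense of~\cite{PG19}. A \emph{transversal} is a subset of $D$ that meets every conflict, that is, the complement of a consistent subset. We call its tuples \emph{deleted} and the others \emph{kept}. An \emph{$r$-coloring} gives each tuple one of $r$ colors so that no conflict is monochromatic. The interpretations that satisfy the constraints correspond to the consistent subsets, so the definitions of~\cite{PG19} read as follows.

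\begin{definition}[Measures]
For a database $D$,
\begin{itemize}
\item $\I_A(D)+1$ is the number of inclusion-minimal transversals;
\item $\I_H(D)$ is the least size of a transversal;
\item $\I_\eta(D)$ is the least $\delta$ for which some random transversal $X$ has $\Pr(t\in X)\le\delta$ for all $t\in D$;
\item $\I_{hs}(D)+1$ is the least $r\geq 1$ for which $D$ has an $r$-coloring.
\end{itemize}
\end{definition}

\begin{definition}[Easy, Hard, Intermediate]
Under $\C$, the measure $\I_x$ is \emph{easy} if the function $D\mapsto\I_x(D)$ is in $FP$. It is \emph{hard} if this function is $\#P$-hard (for $x=A$) or $NP$-hard (for $x\neq A$). It is \emph{intermediate} if the function is neither in $FP$ nor $NP$-hard. Hardness refers to polynomial-time Turing reductions.
\end{definition}

Hard is the worst possible case, since a $\#P$ oracle suffices for $\I_A$ and an $NP$ oracle suffices for the other measures (see~\cite{PG19}; for $\I_{hs}$, guess a coloring).

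Suppose that a relation has an attribute that the constraints ignore. Tuples that differ only in this attribute are called \emph{copies} of each other.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $D$ has an $r$-coloring, then $\I_\eta(D)\le 1-1/r$. If $D$ has $r$ tuples any two of which form a conflict, then $\I_\eta(D)\ge 1-1/r$.
\item[(b)] $\I_\eta$ is computable in polynomial time on any class of databases on which a minimum-cost transversal can be found in polynomial time for all nonnegative rational costs.
\item[(c)] Merging copies does not change $\I_A$, $\I_\eta$, or $\I_{hs}$. It turns $\I_H$ into the least cost of a transversal, where the cost of a tuple is its number of copies.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For the first claim, keep a random color class. For the second, at most one of the $r$ tuples is ever kept.

(b) By duality, $\I_\eta(D)$ is the largest $\delta$ such that some probability vector $w$ on $D$ has $w(X)\ge\delta$ for all transversals $X$. A minimum-cost transversal solves the separation problem of this linear program. For programs whose inequalities have polynomial bit length, polynomial-time separation gives exact polynomial-time optimization~\cite{GLS88}.

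(c) A set is consistent iff it is consistent after merging. Hence a repair contains all copies of a tuple or none, and the repairs before and after merging correspond bijectively. \qed
\end{proof}

\subsection{State Sums}

\begin{definition}[State Sum]
Fix a finite set of states and a rule that forbids certain multisets of states. Let each tuple $t$ have, for each state $\sigma$, a weight $w_t(\sigma)$ in a commutative semiring. The \emph{state sum} of $D$ is the sum of $\prod_{t\in D}w_t(\sigma_t)$ over all assignments of states under which no conflict is forbidden.
\end{definition}

We use three state sums.
\begin{description}
\item[Coloring sum] The semiring is Boolean, the states are red and blue, and monochromatic conflicts are forbidden. This sum decides 2-colorability.
\item[Cost sum] The semiring is $(\min,+)$ and the states are $\sk$ (kept) and $\sd$ (deleted). Their weights are $0$ and the cost of the tuple. A conflict is forbidden if all its tuples are kept. This sum is the least cost of a transversal. Our algorithms for it also return an optimal transversal, by backtracking.
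\item[Counting sum] The semiring is $\mathbb Z$ and the states are $\sk,\sd,\sn$, with weights $1,1,-1$. A conflict is forbidden if all its tuples have state $\sk$, or if one has state $\sn$ and all the others have state $\sk$.
\end{description}

Call a tuple \emph{needed} if, in some conflict, it is the only tuple whose state is not $\sk$. Thus $\sn$ stands for ``deleted but not needed''. We write $[\,\cdot\,]$ for the $0/1$ value of a condition.

\begin{lemma}\label{lem:count}
Fix the states outside a set $W\subseteq D$, and take the counting sum over the states in $W$, subject to the conflicts that meet $W$. The result is the number of sets $X\subseteq W$ such that, when $X$ gets state $\sd$ and $W\setminus X$ gets state $\sk$, none of these conflicts is forbidden and every tuple of $X$ is needed. In particular, the counting sum of $D$ is $\I_A(D)+1$.
\end{lemma}
\begin{proof}
Group the assignments by the set $X$ of tuples of $W$ whose state is not $\sk$. If giving $\sd$ to all of $X$ is forbidden, so is every assignment in the group. Otherwise, exactly the tuples of $X$ that are not needed may be switched to $\sn$, independently of each other. The group then contributes $\prod_{t\in X}(1-[t\text{ is not needed}])$. Finally, a transversal is minimal iff all its tuples are needed. \qed
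\end{proof}

\section{Denial Constraints That Target One Measure}

For each $x\in\{A,H,\eta,hs\}$ and each machine $M$, we build constraints $\C_x(M)$. Shields will keep the measures other than $\I_x$ easy, and the behavior of $M$ will govern the complexity of $\I_x$. We describe the conflicts first and write them as constraints at the end.

\subsection{Shields}

\begin{definition}[Shield]
A \emph{half-shield} at a tuple $s$ consists of a new tuple $c$, two disjoint sets $B_1,B_2$ of new tuples, and the conflicts
\[
\{s\}\cup B_1\cup B_2,\qquad B_1\cup\{c\},\qquad B_2\cup\{c\}.
\]
An \emph{$x$-shield} with \emph{ends} $s$ and $s'$, written $s\sim s'$, has a half-shield at each end. The sets $B_i$ have two elements if $x=\eta$ and one element otherwise. The tuples $c,c'$ of the two halves are joined by a \emph{middle}, which is
\begin{itemize}
\item for $x\in\{H,\eta\}$, the conflict $\{c,z,c'\}$, where $z$ is new;
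\item for $x=A$, the conflict $\{g,c,z,c'\}$, where $z$ is new and $g$ is shared by all shields;
\item for $x=hs$, a path $c,z_1,\dots,z_{10},c'$ of eleven two-element conflicts, where the $z_i$ are new.
\end{itemize}
The new tuples are the \emph{inner} tuples of the shield. They belong to no other conflicts.
\end{definition}

A shield is \emph{complete} in $D$ if all its tuples, including the ends and (for $x=A$) $g$, are in $D$. Fix a state sum and, if applicable, a state for $g$. The \emph{table} of the shield is the sum over its inner tuples in $D$, subject to its conflicts in $D$, as a function of the states of the ends. The shield \emph{splits} if its table is the semiring product of a function of the state of $s$ and a function of the state of $s'$. For an end that is not in $D$, this function is a constant.

\begin{lemma}\label{lem:shield}
\begin{enumerate}
\item[(a)] An incomplete shield splits in every state sum.
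\item[(b)] A complete $x$-shield splits in the counting sum, except possibly when $x=A$ and $g$ has state $\sn$.
\item[(c)] A complete shield splits in the cost sum with unit costs.
\item[(d)] If $c,c'$ cost $2$ and the other inner tuples cost $1$, then a complete $H$-shield has the cost table $4+[\text{both ends are kept}]$.
\item[(e)] For $x\ne hs$, any choice of colors for the ends and for $g$ extends to a coloring of the shield, provided that at least two colors are available. For $x=hs$, a choice of colors for the ends extends to a 2-coloring of the complete shield iff the two ends differ.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A missing tuple removes the conflict $\{s\}\cup B_1\cup B_2$, or its counterpart at $s'$, or a conflict of the middle. Once the state of $g$ is fixed, each of these removals disconnects the two ends.

(b) Let $h(\sigma,\gamma)$ be the counting sum over $B_1\cup B_2$ when $s$ and $c$ have states $\sigma$ and $\gamma$. We evaluate it by Lemma~\ref{lem:count}. If $\gamma\neq\sk$, a tuple of $B_1\cup B_2$ can be needed only for $\{s\}\cup B_1\cup B_2$, so at most one of them is deleted. Some $B_i$ is then entirely kept, which makes $c$ needed. Hence
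\[
h(\sigma,\sn)=0\quad\text{for every }\sigma .
\]
For later use, when $|B_1|=|B_2|=1$, the values for $\gamma=\sk,\sd$ are
\begin{equation}\label{eq:h}
h(\sk,\cdot)=(1,2),\qquad h(\sd,\cdot)=(1,1),\qquad h(\sn,\cdot)=(1,0).
\end{equation}
The table of the shield is therefore $\sum_{\gamma,\gamma'\in\{\sk,\sd\}}h(\sigma,\gamma)\mu(\gamma,\gamma')h(\sigma',\gamma')$, where $\mu$ is the sum over $z$, or over the $z_i$. It suffices to show that the $2\times2$ matrix $\mu$ has rank one.

If the middle is a single conflict, then $z$ must be deleted when all its other tuples are kept, and must be kept otherwise. As none of these tuples has state $\sn$, all entries of $\mu$ are $1$.

For the path, let $\pi_j$ be the number of minimal vertex covers of a path with $j$ vertices. We have $\pi_j=\pi_{j-2}+\pi_{j-3}$, and $\pi_1,\dots,\pi_{10}$ are $1,2,2,3,4,5,7,9,12,16$. If $c$ has state $\sd$, the conflict $\{c,z_1\}$ has no effect. If $c$ is kept, then $z_1$ is deleted and needed, which shortens the path by one vertex. The same holds at $c'$. Thus
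\[
\mu=\begin{pmatrix}\pi_8&\pi_9\\ \pi_9&\pi_{10}\end{pmatrix}
=\begin{pmatrix}9&12\\12&16\end{pmatrix}
=\begin{pmatrix}3\\4\end{pmatrix}\begin{pmatrix}3&4\end{pmatrix}.
\]

(c) A half-shield costs $2$ if $c$ is kept, and $1+[s\text{ is kept}]\le2$ if $c$ is deleted. Deleting $c$ cannot make the middle more expensive. So it is always optimal to delete $c$ and $c'$, and the table is a constant plus $[s\text{ is kept}]+[s'\text{ is kept}]$.

(d) A half-shield now costs $2$ if $c$ is kept, and $2+[s\text{ is kept}]$ otherwise. One of $c,z,c'$ must be deleted, so the table is $4+\min([s\text{ is kept}],\,1,\,[s'\text{ is kept}])$.

(e) For $x\neq hs$, give $c$ the color of $s$ and give $B_1\cup B_2$ another color. Do the same at $s'$, and let $z$ differ from $c$. For $x=hs$, both $B_i$ must differ from $c$. With two colors, the half-shield can therefore be colored iff $c$ has the color of $s$. The path has odd length, so it can be colored iff $c$ and $c'$ differ. \qed
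\end{proof}

The next example shows the effect of shields in isolation.

\begin{example}\label{ex:simple}
Consider the four constraints
\begin{gather*}
\neg[V(u)\wedge B_1(u,v)\wedge B_2(u,v)],\qquad
\neg[B_j(u,v)\wedge C(u,v,i)]\quad(j=1,2),\\
\neg[C(u,v,i)\wedge Z(u,v)\wedge C(v,u,i')\wedge u\neq v].
\end{gather*}
The last attribute of $C$ creates copies, and $Z(u,v)$ and $Z(v,u)$ also behave as copies. After merging them, any two tuples $V(u),V(v)$ are joined by a possibly incomplete $H$-shield. By Lemma~\ref{lem:shield}(a,b), the counting sum of any database is an easily computed factor times a product of three-term sums, one for each $V$-tuple. So $\I_A$ is easy.

Given a graph $G$, let $D_G$ have a $V$-tuple for each vertex and a complete shield for each edge, with two copies of $c$ and of $c'$. By~\eqref{eq:h} and Lemma~\ref{lem:shield}(d),
\[
\I_A(D_G)+1=\prod_{u}\bigl(3^{\deg u}+2^{\deg u}-1\bigr),\qquad
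\I_H(D_G)=4|E(G)|+\tau(G),
\]
where $\tau(G)$ is the vertex cover number. (Paying $1$ for an uncovered edge is never better than deleting one of its ends.) So $\I_H$ is hard.
\end{example}

\subsection{The Network of a Machine}

A \emph{machine} $M$ has finitely many control states, each declared \emph{on} or \emph{off}, an initial control state $q_0$, and $d\ge1$ counters that start at zero. At each step, the control state and the pattern of equalities among the counters determine the next control state and one counter to be incremented. The run is infinite. We say that $M$ is \emph{eventually on} (resp.\ \emph{eventually off}) if its control state is on (resp.\ off) from some time onward.

A counter with decrements and zero tests can be represented as the difference of two of our counters, with a spare counter to absorb idle steps. By Minsky's theorem~\cite{Minsky67}, machines can therefore simulate any Turing machine, keeping its control state as part of their own.

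Fix two distinct constants $0,\bot\in\dom$.

\begin{definition}[Network]
The \emph{network} of $M$ is an infinite directed graph with labeled arcs. Its nodes are the \emph{hubs} $\langle u\rangle$, for $u\in\dom$, and the \emph{configurations} $(u,v,q,F,\vec r)$, where $u,v\in\dom$, $q$ is a control state, $F\subseteq\{1,2\}$, and $\vec r\in(\dom\setminus\{\bot\})^d$. There are three kinds of arcs. In items 2 and 3, $\kappa=(u,v,q,F,\vec r)$ is any configuration, and $q'$ and $i$ are the control state and counter that $M$ chooses from $q$ and the equality pattern of $\vec r$.
\begin{enumerate}
\item For all $u,v$, an arc labeled $(\bot,\bot)$ goes from $\langle u\rangle$ to $(u,v,q_0,\emptyset,(0,\dots,0))$.
\item For each $a\ne\bot$, an arc labeled $(r_i,a)$ goes from $\kappa$ to $(u,v,q',F',\vec r\,')$. Here $\vec r\,'$ is $\vec r$ with its $i$th entry replaced by $a$, and $F'$ is $F$ with $1$ added if $a=u$ and $2$ added if $a=v$.
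\item If $q$ is on and $F=\{1,2\}$, an arc labeled $(r_i,\bot)$ goes from $\kappa$ to $\langle v\rangle$.
\end{enumerate}
Two arcs \emph{clash} if their labels are $(a,b)$ and $(a,b')$ with $b\ne b'$.
\end{definition}

A label $(a,b)$ asserts that $b$ is the successor of $a$, and a clash is a disagreement about a successor. For a directed multigraph $G$, let $G^\ell$ be obtained by replacing each arc with a directed path of $\ell$ arcs.

\begin{lemma}\label{lem:network}
\begin{enumerate}
\item[(a)] If $M$ is eventually off, the finite clash-free subgraphs of its network have bounded treewidth.
\item[(b)] If $M$ is eventually on, there are a constant $m_1$ and a strictly increasing function $\ell$, with $2\le\ell(m)=O(m)$, such that the following holds. Given a directed multigraph $G$ and $m\ge m_1+|V(G)|+|E(G)|$, a clash-free subgraph isomorphic to $G^{\ell(m)}$ can be constructed in time polynomial in $m$.
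\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $M$ be off at all times $\ge m_0$, and let $N$ be a finite clash-free subgraph. Its labels form a partial function $S$. Put $o_j=S^j(0)$ whenever this is defined.

\emph{Claim.} If a directed path of positive length in $N$ leads from $\langle u\rangle$ to $\langle v\rangle$ through configurations only (possibly with $u=v$), then $u,v\in\{o_1,\dots,o_{m_0}\}$.

Along the path we have $r_i=o_{n_i}$, where $n_i$ is the number of times counter $i$ has been chosen so far. The last label is $(o_{m-1},\bot)$ for some $m$, and the entry concerned has run through $o_0,\dots,o_{m-1}$, none of which is $\bot$. So $m$ is the least index with $o_m=\bot$. It follows that $o_0,\dots,o_m$ are distinct and that all $n_i$ stay below $m$. Hence $\vec r$ and $(n_1,\dots,n_d)$ have the same equality pattern, and the path follows the true run of $M$. Its last configuration is on and occurs at a time $\geq m-1$, so $m\le m_0$. As $F=\{1,2\}$ there, $u$ and $v$ are among $o_1,\dots,o_{m-1}$. This proves the claim.

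Any two arcs leaving a configuration clash, so configurations have out-degree at most one in $N$. Let $K$ be a weakly connected component of the subgraph of $N$ induced by the configurations. It has at most one cycle. Its members share the pair $(u,v)$, so at most one arc enters $K$ from a hub. If an arc leaves $K$ for a hub, its tail is a sink of $K$. Then $K$ is a tree directed towards this sink, and the arc is unique. If there are both an entering and a leaving arc, the claim applies. Therefore, after removing the hubs $\langle o_1\rangle,\dots,\langle o_{m_0}\rangle$, every $K$ is attached to the rest by at most one arc. Since no arc joins two hubs, $N$ has treewidth at most $m_0+2$.

(b) Choose $m_1\ge1$ so that $M$ is on at all times $\ge m_1-1$. Take distinct constants $o_0=0,o_1,\dots,o_{m-1},o_m=\bot$. The graph $G^2$ has no parallel arcs and fewer than $m$ vertices, which we identify with some of $o_1,\dots,o_{m-1}$. Let $t(m)$ be the number of steps after which some counter first reaches $m$. Then $m\le t(m)\le dm$, and $t$ is strictly increasing.

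For each arc $(u,v)$ of $G^2$, leave $\langle u\rangle$ by the arc for $(u,v)$ and follow the run of $M$, representing $j$ by $o_j$. After $t(m)-1$ steps the control state is on and some entry has visited $o_1,\dots,o_{m-1}$. So the next step is an arc to $\langle v\rangle$. These paths are simple, because the sum of the counters grows. They are internally disjoint, because configurations record $(u,v)$. All labels are $(o_j,o_{j+1})$ or $(\bot,\bot)$, so there is no clash. Take $\ell(m)=2(t(m)+1)$. \qed
\end{proof}

\subsection{The Constraints}

We now define an infinite hypergraph $\G_x(M)$ of tuples and conflicts. It has finitely many \emph{guards}, and a \emph{node gadget} for each node of the network. For each arc it has one \emph{link} of each of finitely many types. A link consists of \emph{core} tuples, one of which is its \emph{token} $y$, and of $x$-shields. Two tokens \emph{clash} if their arcs do. In the description of a link, $s$ and $s_i$ belong to the gadget of the tail, and $s'$ and $s'_j$ to the gadget of the head.

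\begin{definition}[The Hypergraphs $\G_x(M)$]\label{def:G}
\begin{description}
\item[$x=A$.] The only guard is $g$. A node gadget is a conflict $\{s,\bar s\}$. There is one type of link. It has the core $p,\bar p,y,p',\bar p'$, the conflicts $\{p,\bar p\}$, $\{p',\bar p'\}$, $\{g,p,y,p'\}$, and the shields $s\sim p$ and $p'\sim s'$.

\item[$x=H$.] The only guard is $g$. A node gadget consists of two \emph{blocks} $\{s_1,s_2,s_3\}$ and $\{s_4,s_5\}$, each of which is a conflict. A link of type $(i,j)\in\{1,\dots,5\}^2$ has the core $p,y,p'$, the conflict $\{g,p,y,p'\}$, and the shields $s_i\sim p$ and $p'\sim s'_j$. We call $p,p'$ its \emph{ports}, and say that it \emph{joins} $s_i$ and $s'_j$.

\item[$x=hs$.] The guards are $g,g',f_2,\dots,f_7$, with the \emph{guard conflicts}
\begin{gather*}
\{g,f_2,f_3\},\ \{g',f_4,f_5\},\ \{g',f_6,f_7\},\\
\{f_2,f_4,f_6\},\ \{f_2,f_5,f_7\},\ \{f_3,f_4,f_7\},\ \{f_3,f_5,f_6\}.
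\end{gather*}
Node gadgets and links are as for $H$, with $hs$-shields and two changes. The conflicts of a node gadget are $\{g,s_1,s_2,s_3\}$ and $\{g,s_4,s_5\}$, and each link has the additional conflict $\{g',y\}$.

\item[$x=\eta$.] There are no guards, and a node gadget is a single tuple $s$. A \emph{diamond} with tips $t,t'$ consists of two new core tuples $p,p'$ and the five shields $t\sim p$, $t\sim p'$, $p\sim p'$, $p\sim t'$, $p'\sim t'$. A link of type $=$ has a diamond with tips $s,y$ and a diamond with tips $y,s'$. A link of type $\neq$ has a diamond with tips $s,y$ and the shield $y\sim s'$.
\end{description}
In addition, any two clashing tokens $y,\tilde y$ give a \emph{clash conflict}. It is $\{y,\tilde y\}$ if $x=\eta$, and $\{g,y,\tilde y\}$ otherwise.
\end{definition}

To obtain constraints, write each vertex of $\G_x(M)$ as a tuple $R_\rho(\vec a)$. The index $\rho$ records the finite part of its description: its role in its gadget, the link type, the kind of node or arc, the control state, and $F$. The list $\vec a$ holds the constants that name the node or arc. A guard is a tuple $R_\rho(0)$. For given relation names, whether some tuples form a conflict is a Boolean combination of equalities among their entries, $0$, and $\bot$. Put this condition in disjunctive normal form and write one constraint for each disjunct.

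The result is a finite set $\C_x(M)$ of equality denial constraints of arity at most five, computable from $M$. For $x=H$ only, we add an ignored attribute to every relation except that of $g$, so that these tuples may have copies.

Tuples that name no vertex lie in no conflict and do not affect the measures. Copies are handled by Lemma~\ref{lem:basic}(c). From now on, a database is thus an arbitrary finite set of vertices of $\G_x(M)$. When we compute $\I_H$ under $\C_H(M)$, the tuples also carry positive integer costs, and $g$ has cost $1$.

\section{Complexity of the Measures under the Constraints}

We give two algorithms for state sums, and then treat the other three measures and the target measure in turn.

\subsection{Two Algorithms}

Partition the tokens of $D$ into \emph{groups} by the first component of their labels, and each group into \emph{classes} by the second component. Two tokens clash iff they lie in different classes of the same group.

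\begin{lemma}\label{lem:split}
Fix one of the three state sums and states for the guards in $D$. If every shield splits, the sum over the remaining tuples can be computed in polynomial time.
\end{lemma}
\begin{proof}
Remove the inner tuples of each shield, and multiply its two factors into the weights of its ends. Node gadgets are attached to cores only by shields, so each of them now contributes a separate factor of constant size. In each core, sum out all tuples but the token. Only the clash conflicts remain, and so different groups are independent.

Within a group, the only requirement is that the states of two tokens in different classes lie in a fixed symmetric relation. For each class and each set $\Theta$ of states, compute the total weight of the assignments to the class that use exactly the states in $\Theta$, adding one token at a time. Then combine the classes one at a time, remembering only the set of states used so far. \qed
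\end{proof}

\begin{lemma}\label{lem:tw}
If $M$ is eventually off, all three state sums can be computed in polynomial time on databases without clashing tokens.
\end{lemma}
\begin{proof}
Let $N$ consist of all nodes mentioned by the tuples of $D$ and all arcs that have a token in $D$. By Lemma~\ref{lem:network}(a), $N$ has a tree decomposition of bounded width, and one can be found in polynomial time~\cite{Bodlaender96}. Replace each node by its gadget. For a link whose token is in $D$, attach a bag containing the link and its two node gadgets. A link whose token is missing falls into a part at the tail and a part at the head, and no conflict of $D$ meets both. Attach one bag for each part, together with its node gadget. Finally, add the guards to all bags. The bags have bounded size and every conflict of $D$ lies in one of them, so the usual dynamic program evaluates the sum. \qed
\end{proof}

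\subsection{The Other Three Measures}

We first collect some facts about colorings. For $x=\eta$, let $r(D)$ be the largest number of classes in a group, or $2$ if this number is smaller.

\begin{lemma}\label{lem:color}
\begin{enumerate}
\item[(a)] Under $\C_A(M)$ and $\C_H(M)$, every database is 2-colorable.
\item[(b)] Under $\C_\eta(M)$, every database $D$ is $r(D)$-colorable. If $D$ has clashing tokens, then $\I_{hs}(D)=r(D)-1$ and $\I_\eta(D)=1-1/r(D)$.
\item[(c)] Under $\C_{hs}(M)$, every database $D$ is 3-colorable and has $\I_\eta(D)\le1/2$. If a guard is missing, $D$ is 2-colorable. The eight guards by themselves are 2-colorable, and $g,g'$ differ in each of their 2-colorings.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Color $g$ red and all tokens blue. The remaining conflicts outside the shields are pairwise disjoint, so each can be given both colors. Extend by Lemma~\ref{lem:shield}(e).

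(b) Give the classes of each group distinct colors, color the other node and core tuples arbitrarily, and extend by Lemma~\ref{lem:shield}(e). If there is a clash, some $r(D)$ tokens are pairwise in conflict. Now use Lemma~\ref{lem:basic}(a).

(c) When $g$ and $g'$ are identified, the guard conflicts become the lines of the Fano plane. Any two lines meet in exactly one point, and the plane is not 2-colorable. So $g$ and $g'$ differ in every 2-coloring of the guards. One such coloring makes $g',f_2,f_3$ blue and the other guards red.

Define the \emph{base coloring} of all tuples except $f_2,\dots,f_7$ as follows. The guards $g,g'$ and all ports are red, node tuples and tokens are blue, and shields are colored by Lemma~\ref{lem:shield}(e). Every conflict other than the guard conflicts gets both colors.

For a line $\lambda$, give its points one color and the other four points the other color, with the point $g=g'$ red. Together with the base coloring, this leaves only $\lambda$ monochromatic. If a guard is missing, choose for $\lambda$ a conflict that contains it, and we have a 2-coloring of $D$. In general, choose $\lambda=\{g,f_2,f_3\}$ and give $f_2$ a third color.

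Finally, let $Y$ be a uniformly random line. If $Y$ misses the point $g=g'$, add this point with probability $1/8$. Then $Y$ meets every line, contains each $f_i$ with probability $3/7$, and contains $g$ with probability $1/2$. Delete the $f_i$ that lie in $Y$. Also delete the red tuples of the base coloring if $g\in Y$, and the blue ones otherwise. This is a random transversal in which every tuple has probability at most $1/2$. \qed
\end{proof}

\begin{proposition}\label{prop:others}
For every $x$ and $M$, the three measures other than $\I_x$ are easy under $\C_x(M)$.
\end{proposition}
\begin{proof}
\emph{$\I_A$ for $x\neq A$, and $\I_H$ for $x\ne H$.} For each of the boundedly many choices of states for the guards, all shields split, by Lemma~\ref{lem:shield}(a--c). Apply Lemma~\ref{lem:split}.

\emph{$\I_{hs}$ for $x\ne hs$.} The value is $0$ if $D$ is consistent. Otherwise, by Lemma~\ref{lem:color}, it is $1$ for $x\in\{A,H\}$ and $r(D)-1$ for $x=\eta$.

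\emph{$\I_\eta$ for $x\ne\eta$.} Lemmas~\ref{lem:color} and~\ref{lem:basic}(a) give $\I_\eta(D)\le1/2$, with equality if $D$ has a two-element conflict. If it has none, then no shield is complete, because $|B_1\cup\{c\}|=2$. In that case Lemmas~\ref{lem:shield}(a) and~\ref{lem:split} give minimum-cost transversals for arbitrary costs, and Lemma~\ref{lem:basic}(b) applies. \qed
\end{proof}

\subsection{The Target Measure}

For $x=A$ and $g\in D$, let $Z_\sigma$ be the counting sum over the tuples other than $g$ when $g$ has state $\sigma$. Then
\begin{equation}\label{eq:Z}
\I_A(D)+1=Z_{\sk}+Z_{\sd}-Z_{\sn}.
\end{equation}
By Lemmas~\ref{lem:shield} and~\ref{lem:split}, $Z_{\sk}$ and $Z_{\sd}$ are computable in polynomial time for every $M$.

\begin{proposition}\label{prop:off}
If $M$ is eventually off, then $\I_x$ is easy under $\C_x(M)$.
\end{proposition}
\begin{proof}
If $D$ has no clashing tokens, use Lemma~\ref{lem:tw}. For $\I_\eta$, combine it with Lemma~\ref{lem:basic}(b). For $\I_{hs}$, it is enough to test consistency and 2-colorability, by Lemma~\ref{lem:color}(c). Now let $y,\tilde y\in D$ clash.

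\emph{$x=A$.} If $g\notin D$, no shield is complete and Lemma~\ref{lem:split} applies. If $g\in D$, we claim that $Z_{\sn}=0$, which suffices by~\eqref{eq:Z}. Give $g$ state $\sn$ and apply Lemma~\ref{lem:count} to $W=\{y,\tilde y\}$. Every conflict containing a token also contains $g$, so no token is needed and only $X=\emptyset$ could be counted. But $X=\emptyset$ makes $\{g,y,\tilde y\}$ forbidden.

\emph{$x=H$.} In $D'=D\setminus\{g\}$ the tokens lie in no conflict. Discarding them, we compute $\I_H(D')$ by Lemma~\ref{lem:tw}. If $g\in D$, then $\I_H(D')\le\I_H(D)\le\I_H(D')+1$. A transversal of $D$ of cost $\I_H(D')$ would avoid $g$ and be optimal for $D'$. It would then contain no token, and so miss $\{g,y,\tilde y\}$. Hence $\I_H(D)=\I_H(D')+1$.

\emph{$x=\eta$.} The value is given by Lemma~\ref{lem:color}(b).

\emph{$x=hs$.} If a guard is missing, $D$ is 2-colorable. Otherwise, in a 2-coloring each of $g,y,\tilde y$ would differ from $g'$, and the clash conflict would be monochromatic. So $D$ is not 2-colorable. \qed
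\end{proof}

\begin{proposition}\label{prop:on}
If $M$ is eventually on, then $\I_x$ is hard under $\C_x(M)$.
\end{proposition}
\begin{proof}
Each reduction builds its databases on clash-free copies of $G^\ell$ given by Lemma~\ref{lem:network}(b), so there are no clash conflicts.

\smallskip\noindent
\emph{Case $x=A$.} For a symmetric $2\times2$ matrix $L$ indexed by $\{\sk,\sd\}$ and a multigraph $G$, put
\[
\mathcal Z_L(G)=\sum_{\sigma:V(G)\to\{\sk,\sd\}}\ \prod_{uv\in E(G)}L(\sigma_u,\sigma_v).
\]
By a theorem of Bulatov and Grohe~\cite{BG05}, computing $\mathcal Z_L$ is $\#P$-hard whenever $L$ has positive integer entries and rank two.

Orient $G$ arbitrarily. Let $D$ consist of $g$ and all node gadgets and links of $G^\ell$. By~\eqref{eq:Z}, an oracle for $\I_A$ gives $Z_{\sn}$, which we evaluate by Lemma~\ref{lem:count}. Summing over $\bar s$ gives the factor $1$ if $s$ has state $\sk$ or $\sd$, and $0$ if it has state $\sn$. The same holds for $\bar p$ and $\bar p'$. So all ends of shields range over $\{\sk,\sd\}$, as do the tuples $c,c'$.

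Since $g$ has state $\sn$, the tuples $z$ and $y$ are never needed, and so they are kept. Their conflicts then forbid exactly that $c,c'$ are both kept, and that $p,p'$ are both kept. Let $J$ be the matrix of this condition, and let $Q$ consist of the first two rows in~\eqref{eq:h}. A shield has the table $T=QJQ^{\top}$ and a link has the table $L=TJT$, where
\[
J=\begin{pmatrix}0&1\\1&1\end{pmatrix},\quad
Q=\begin{pmatrix}1&2\\1&1\end{pmatrix},\quad
T=\begin{pmatrix}8&5\\5&3\end{pmatrix},\quad
L=\begin{pmatrix}105&64\\64&39\end{pmatrix}.
\]
Thus $Z_{\sn}=\mathcal Z_L(G^\ell)=\mathcal Z_{L^\ell}(G)$.

The matrix $L$ has determinant $-1$ and trace $144$. Its eigenvalues are therefore nonzero and differ in absolute value, so distinct powers of $L$ are not proportional. By the Cayley--Hamilton theorem, $L^\ell=\alpha_\ell L+\beta_\ell\,\mathrm{Id}$ for integers $\alpha_\ell,\beta_\ell$ of $O(\ell)$ bits. Now $\mathcal Z_{\alpha L+\beta\,\mathrm{Id}}(G)$ is a homogeneous polynomial of degree $|E(G)|$ in $(\alpha,\beta)$. Using $|E(G)|+1$ consecutive values of $m$, we obtain its values at that many pairwise nonproportional points. We interpolate, and evaluate at $(1,0)$ to get $\mathcal Z_L(G)$.

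\smallskip\noindent
\emph{A common instance for $x=H$ and $x=hs$.} We reduce from 3SAT. Let $\phi$ have three literal occurrences in each clause. After repeatedly removing clauses with pure literals, we may assume that the negation of every occurring literal also occurs. Let $G$ have a vertex for each clause. For each pair consisting of a positive and a negative occurrence of the same variable, add an arc from the clause of the first to the clause of the second.

The database $D_\phi$ contains the guards, the block $\{s_1,s_2,s_3\}$ at each clause vertex of $G^\ell$, and the block $\{s_4,s_5\}$ at each other vertex. It has one complete link on each arc of $G^\ell$. On the path from the $i$th occurrence in a clause to the $j$th occurrence in a clause, the links have the types $(i,4),(5,4),\dots,(5,4),(5,j)$.

A \emph{selection} is a set of node tuples that meets every block of $D_\phi$ and contains no two tuples joined by a link. A selection exists iff $\phi$ is satisfiable. Indeed, if the occurrence at the start of a path is selected, then along the path each $s_4$ is unselected and each $s_5$ is selected, so the occurrence at the end is unselected. The selected occurrences are therefore consistent and meet every clause. Conversely, given a satisfying assignment, select the true occurrences, every $s_5$ on paths that start at a true occurrence, and every $s_4$ on the other paths.

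\smallskip\noindent
\emph{Case $x=H$.} Let $D_\phi$ have $n$ links, and hence $2n$ shields. Give each node tuple as many copies as there are shields ending in it; this number is positive. Give two copies to each $c$ and $c'$, and one to every other tuple. We show that $\I_H(D_\phi)\le10n$ iff a selection exists.

Given a transversal, charge each shield $s\sim p$ with its deleted inner tuples, with its port if that is deleted, and with one copy of $s$ if $s$ is deleted. By Lemma~\ref{lem:shield}(d), the charge is at least
\[
4+[s\text{ and }p\text{ are kept}]+[s\text{ is deleted}]+[p\text{ is deleted}].
\]
This is $6$ if both ends are deleted, and $5$ otherwise. A transversal of cost at most $10n$ therefore keeps $g$ and all tokens, and never deletes both ends of a shield. It must delete a port of every link, and so it keeps one of the two node tuples that the link joins. As it also meets every block, its node tuples form a selection.

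Conversely, delete a selection and the ports whose node tuples are not selected, and complete each shield optimally. This gives a transversal of cost $10n$.

\smallskip\noindent
\emph{Case $x=hs$.} We show that $\I_{hs}(D_\phi)\le1$ iff a selection exists. Take a 2-coloring with $g$ red. Then $g'$ is blue and all tokens are red. Every block contains a blue tuple. Every link has a blue port, and so joins at least one red node tuple, by Lemma~\ref{lem:shield}(e). The blue node tuples thus form a selection.

Conversely, color a selection blue, and color the other node tuples and all tokens red. Give each port the color opposite to that of its node tuple, and color the guards with $g$ red and $g'$ blue. By Lemmas~\ref{lem:color}(c) and~\ref{lem:shield}(e), this extends to a 2-coloring.

\smallskip\noindent
\emph{Case $x=\eta$.} We reduce from the 3-colorability of a graph $G_0$. Let $G$ have the vertices $(v,i)$ for $v\in V(G_0)$ and $i\in\mathbb Z_3$. It has a triangle on each set $\{v\}\times\mathbb Z_3$, and an edge between $(u,i)$ and $(v,i)$ for each edge $uv$ of $G_0$ and each $i$. Orient $G$ arbitrarily. Let $D$ contain all node tuples of $G^\ell$ and one complete link on each arc. The last link of each path has type $\neq$, and the others have type $=$. Let $\Gamma$ be the graph on the node and core tuples whose edges are the shields. It has no isolated vertex. We show that $\I_\eta(D)\le1/3$ iff $G_0$ is 3-colorable.

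If $f$ is a proper 3-coloring of $G_0$, then $(v,i)\mapsto f(v)+i$ is one of $G$. It extends to $\Gamma$: the inner nodes and tokens of a path take the color of its first vertex, and the tuples $p,p'$ of each diamond take the other two colors. In each shield, give $c$ and $c'$ the colors of their ends and give $z$ the third color. Give each set $B_i$ the two colors not used by its end. Every conflict now contains all three colors. A uniformly random color class is therefore a transversal, and $\I_\eta(D)\le1/3$.

Conversely, let $X$ be a random transversal in which every tuple has probability at most $1/3$. The following statements hold in every outcome of positive probability. By taking expectations, each three-element conflict meets $X$ exactly once, and its tuples have probability exactly $1/3$. If $c\in X$, then $X$ misses $B_1$ and $B_2$, and so $s\in X$. Since $\Pr(s\in X)\le 1/3=\Pr(c\in X)$, we get $s\in X$ iff $c\in X$.

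Thus every vertex of $\Gamma$ has probability $1/3$, and by the middle conflicts $X$ contains no two adjacent vertices of $\Gamma$. So $X$ contains exactly one vertex of every triangle of $\Gamma$, and hence both tips of a diamond or neither. Following the paths, we see that $X$ contains no two adjacent vertices of $G$. It therefore contains exactly one vertex $(v,i)$ for each $v$, and $v\mapsto i$ is a proper coloring of $G_0$. \qed
\end{proof}

Propositions~\ref{prop:others}--\ref{prop:on} together give the following theorem.

\begin{theorem}\label{th:table}
From $x\in\{A,H,\eta,hs\}$ and a machine $M$, one can compute a finite set $\C_x(M)$ of equality denial constraints of arity at most five whose complexities are those of Table~\ref{tab:main}.
\end{theorem}

\begin{table}[h]
\centering
\setlength{\tabcolsep}{10pt}
\begin{tabular}{||l||c|c|c|c||}
\hline
Constraints & $\I_A$ & $\I_H$ & $\I_\eta$ & $\I_{hs}$\\
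\hline\hline
$\C_A(M)$ & $\star$ & $FP$ & $FP$ & $FP$\\ \hline
$\C_H(M)$ & $FP$ & $\star$ & $FP$ & $FP$\\ \hline
$\C_\eta(M)$ & $FP$ & $FP$ & $\star$ & $FP$\\ \hline
$\C_{hs}(M)$ & $FP$ & $FP$ & $FP$ & $\star$\\ \hline
\end{tabular}
\vspace*{2mm}
\caption{Data complexity of the measures. $\star$: in $FP$ if $M$ is eventually off, and hard if $M$ is eventually on. The other entries hold for every $M$.}
\label{tab:main}
\end{table}

For $x\ne A$, the reductions are many-one reductions to the Upper Value problem of~\cite{PG19}, which asks whether $\I_x(D)\le v$. For $\I_\eta$ and $\I_{hs}$ they use the fixed values $v=1/3$ and $v=1$.

\section{Independence of the Measures}

Given four machines $M_x$, let $\C$ be the union of the sets $\C_x(M_x)$, written over disjoint relation names. A database then falls into four parts, and each conflict lies in one part. Over these parts, $\I_A+1$ is a product, $\I_H$ is a sum, and $\I_\eta$ and $\I_{hs}$ are maxima. By Theorem~\ref{th:table},
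\begin{equation}\label{eq:union}
\I_x\text{ under }\C\text{ is polynomial-time Turing equivalent to }\I_x\text{ under }\C_x(M_x).
\end{equation}

\begin{theorem}\label{th:16}
For every $U\subseteq\{A,H,\eta,hs\}$, there is a finite set of equality denial constraints of arity at most five under which $\I_x$ is hard for all $x\in U$ and easy for all $x\notin U$.
\end{theorem}
\begin{proof}
Let $M_x$ be always on if $x\in U$ and always off otherwise. Apply Theorem~\ref{th:table} and~\eqref{eq:union}. \qed
\end{proof}

A machine that keeps switching can produce an intermediate complexity.

\begin{theorem}\label{th:81}
Assume $P\ne NP$. Prescribe one of the properties easy, intermediate, and hard to each of $\I_A$, $\I_H$, $\I_\eta$, and $\I_{hs}$. Then there is a finite set of equality denial constraints of arity at most five under which every measure has its prescribed property.
\end{theorem}
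\begin{proof}
By Theorem~\ref{th:table} and~\eqref{eq:union}, it suffices to find, for each $x$, a machine $M$ such that $\I_x$ is intermediate under $\C_x(M)$.

Let $\psi_e$ be the partial computable function with index $e$. From $e$ we can compute a machine $M_e$ that evaluates $\psi_e(0),\psi_e(1),\dots$ in turn, and that is on while working on an even argument and off while working on an odd one. Let $\Lambda_e$ be the function $\I_x$ under $\C_x(M_e)$, with value $0$ on strings that encode no database. The constraints depend only on the description of $M_e$. Hence $\Lambda_e$ is total, and it is computable by brute force, uniformly in $e$.

Let $T_0,T_1,\dots$ be an effective list of all polynomially clocked oracle Turing machines. By Kleene's recursion theorem, there is an index $e$ such that, for all $i$,
\begin{itemize}
\item $\psi_e(2i)$ is defined iff there is an input on which $T_i$, with the empty oracle, does not output the value of $\Lambda_e$;
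\item $\psi_e(2i+1)$ is defined iff there is a formula whose satisfiability $T_i$, with oracle $\Lambda_e$, does not decide correctly.
\end{itemize}
Suppose that $\psi_e$ is not total, and consider the least argument at which it is undefined. If this argument is even, then $\Lambda_e\in FP$. Also $M_e$ is eventually on, so $\Lambda_e$ is $NP$-hard. If the argument is odd, then $\Lambda_e$ is $NP$-hard. Also $M_e$ is eventually off, so $\Lambda_e\in FP$. Both cases give $P=NP$. Hence $\psi_e$ is total, which says that $\Lambda_e$ is neither in $FP$ nor $NP$-hard. \qed
\end{proof}

\begin{theorem}\label{th:undec}
Assume $P\neq NP$, and let $x\in\{A,H,\eta,hs\}$. Among the finite sets of equality denial constraints of arity at most five, neither those under which $\I_x$ is easy nor those under which it is not easy are recursively enumerable. Whether $\I_x$ is easy remains undecidable under the promise that the other three measures are easy.
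\end{theorem}
\begin{proof}
Given a Turing machine, let $M$ simulate it on the empty input while staying off, and switch on forever if it halts. By Theorem~\ref{th:table}, $\I_x$ is easy under $\C_x(M)$ iff the Turing machine does not halt. If on and off are exchanged, $\I_x$ is easy iff it halts. In both cases the other three measures are easy. \qed
\end{proof}

\section{Conclusions and Future Work}

Our results limit how far the complexity analysis of~\cite{PG19} can be refined from the worst case to individual sets of constraints. Unless $P=NP$, knowing whether three of the hard measures are easy, intermediate, or hard leaves all three options open for the fourth, and no decidable criterion describes the tractable cases of any of them. A complete and decidable classification must therefore restrict the constraint language, as the results for functional dependencies do.

The constraints of Definition~\ref{def:G} are built for the purpose, with many relations and with constants. We do not know which combinations occur in narrower languages. Example~\ref{ex:simple} shows that three atoms per constraint suffice to make $\I_A$ easy and $\I_H$ hard, and its half-shields rely on a three-element conflict. We leave open whether this can happen with binary denial constraints, or with numerical dependencies such as the one in the running example of~\cite{PG19}. We also leave open whether arity three suffices for Theorems~\ref{th:16} and~\ref{th:81}.

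\begin{thebibliography}{99}

\bibitem{BM23} A.~Barsukov and F.~R. Madelaine. On guarded extensions of MMSNP. arXiv:2305.04234, 2023.

\bibitem{Bertossi18} L.~Bertossi. Repair-based degrees of database inconsistency: Computation and complexity. arXiv:1809.10286, 2018.

\bibitem{Bodlaender96} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25(6), 1996.

\bibitem{BG05} A.~Bulatov and M.~Grohe. The complexity of partition functions. \emph{Theor. Comput. Sci.}, 348(2--3), 2005.

\bibitem{DG00} M.~Dyer and C.~Greenhill. The complexity of counting graph homomorphisms. \emph{Random Struct. Algorithms}, 17(3--4), 2000.

\bibitem{FV98} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. \emph{SIAM J. Comput.}, 28(1), 1998.

\bibitem{Grant78} J.~Grant. Classifications for inconsistent theories. \emph{Notre Dame J. Formal Logic}, 19(3), 1978.

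\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Knight02} K.~Knight. Measuring inconsistency. \emph{J. Philos. Logic}, 31(1), 2002.

\bibitem{Ladner75} R.~E. Ladner. On the structure of polynomial time reducibility. \emph{J. ACM}, 22(1), 1975.

\bibitem{LK17} E.~Livshits and B.~Kimelfeld. Counting and enumerating (preferred) database repairs. In \emph{PODS}, 2017.

\bibitem{LKR20} E.~Livshits, B.~Kimelfeld, and S.~Roy. Computing optimal repairs for functional dependencies. \emph{ACM Trans. Database Syst.}, 45(1), 2020. arXiv:1712.07705.

\bibitem{LKTIKR21} E.~Livshits, R.~Kochirgan, S.~Tsur, I.~F. Ilyas, B.~Kimelfeld, and S.~Roy. Properties of inconsistency measures for databases. In \emph{SIGMOD}, 2021. arXiv:1904.06492.

\bibitem{MG22} N.~Makhija and W.~Gatterbauer. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. arXiv:2212.08898, 2022.

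\bibitem{Minsky67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{PG19} F.~Parisi and J.~Grant. Inconsistency measures for relational databases. arXiv:1904.03403, 2019.

\bibitem{PG23} F.~Parisi and J.~Grant. On measuring inconsistency in definite and indefinite databases with denial constraints. \emph{Artif. Intell.}, 318, 2023.

\bibitem{Thimm16} M.~Thimm. Stream-based inconsistency measurement. \emph{Int. J. Approx. Reasoning}, 68, 2016.

\bibitem{TW19} M.~Thimm and J.~P. Wallner. On the complexity of inconsistency measurement. \emph{Artif. Intell.}, 275:411--456, 2019.

\bibitem{RBR09} J.~M.~M. van Rooij, H.~L. Bodlaender, and P.~Rossmanith. Dynamic programming on tree decompositions using generalised fast subset convolution. In \emph{ESA}, 2009.

\end{thebibliography}

\end{document}
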